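\documentclass[12pt,leqno]{amsart}
\usepackage{enumerate,amsmath,amsthm,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\expect}{\mathbf E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[2]{\left\Vert #1 \right\Vert_{#2}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scalar}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Arbitrary burn-in and the $L_1$ ergodic theorem]
{Error bounds for Markov chain Monte Carlo with arbitrary burn-in,
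and the $L_1$ ergodic theorem under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error of Markov chain Monte Carlo for square integrable functions,
simultaneously for all run lengths and all burn-ins, from every starting point outside
a set of small stationary measure. The bound rests on a weak type $(1,1)$ maximal
inequality for the powers of any Markov operator with a spectral gap. By an example of
Ornstein this is false without a gap. For reversible chains the constant is logarithmic
in the inverse gap, which is optimal. The method also gives the pointwise ergodic theorem
in $L_1$ for spheres in free groups and balls in simple Lie groups, for actions with a
spectral gap. In particular the theorem holds for every ergodic action of
$\mathrm{SL}_d(\R)$ or $\mathrm{SL}_d(\Z)$ with $d\geq3$.
\end{abstract}

\maketitle

\section{Introduction}

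Let $\pi$ be a probability measure on a state space $D$, and suppose that the expectation
\[
S(f)=\int_D f\,d\pi
\]
is wanted. Markov chain Monte Carlo (MCMC) simulates a chain $X_0,X_1,\dots$ with
transition kernel $P$ and stationary distribution $\pi$, discards a burn-in of $n_0$
steps, and returns
\[
S_{n,n_0}(f)=\frac1n\sum_{i=1}^n f(X_{n_0+i}).
\]
If $X_0$ has distribution $\nu$, the error is
\[
e_\nu(S_{n,n_0},f)=\left(\expect_\nu\abs{S_{n,n_0}(f)-S(f)}^2\right)^{1/2}.
\]
We write $e_x$ for a start at the point $x$. For $\nu=\pi$ the burn-in has no effect and
we write $e_\pi(S_n,f)$. The chain is assumed to have a spectral gap, that is,
\[
\beta:=\norm{P-S}{L_2\to L_2}<1 .
\]

For reversible chains on a finite set, Rudolf \cite[Theorem~11]{Ru09} showed that a start
outside equilibrium adds a term of order $\beta^{n_0}/n^2$ to the squared error. On the
unit balls of $L_4$ and $L_\infty$ this term is controlled by $\beta$ and $\nu/\pi$ alone.
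On the unit ball of $L_2$, the natural class for a mean square error, it carries the
additional factor $\norm{1/\pi}{\infty}^{1/2}\geq\abs{D}^{1/2}$. On general state spaces
the $L_2$-bound of \cite{Ru12} needs $L_1$-exponential convergence, which is much stronger
than a gap. The case of $L_2$ with a gap alone heads the list of open problems
in \cite{NR}.

The obstacle is an endpoint. The squared error after burn-in has the form $P^{n_0}h(x)$,
and for $f\in L_2$ the function $h$ is merely integrable. Interpolation turns a gap into
exponential convergence in $L_p$ for $1<p<\infty$, but gives nothing in $L_1$. Moreover
Ornstein \cite{Or} found a reversible chain and $h\in L_1$ for which $P^kh$ does not
converge almost everywhere. Does a spectral gap control the sequence $P^kh$ when $h$ is
only integrable?

We show that it does. Section~\ref{prel} collects notation and known facts. In
Section~\ref{err_sec} we prove
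\begin{equation}\label{intro_weak}
\pi\Big(\sup_{k\geq0}\abs{P^kh}>\lambda\Big)\leq\frac{\kappa}{\lambda}\norm{h}{1},
\end{equation}
where $\kappa=4/(1-\beta)$ in general and $\kappa=16\log_2\frac{8}{1-\beta}$ for
reversible chains. As a consequence, for every $f\in L_2$ and all $x$ outside a set of
measure at most $\delta$,
\[
e_x(S_{n,n_0},f)^2\leq\frac{64}{\delta\,n(1-\beta)}\norm{f}{2}^2
\qquad\text{for all } n\geq1 \text{ and all } n_0\geq0 .
\]
Section~\ref{burn_sec} bounds the number of burn-ins at which the error exceeds its
stationary value by a given factor. Examples show that both values of $\kappa$ have the
optimal order, and that no fixed burn-in removes the exceptional starting points.

The same endpoint occurs in the ergodic theory of non-amenable groups. Averages over
spheres in free groups and over balls in semisimple Lie groups converge almost everywhere
for functions in $L_p$ with $p>1$ \cite{NS94,NS97,MNS}. The case $p=1$ is a long-standing
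problem, see the survey \cite{Ne}. There are counterexamples for the free group \cite{Tao}
and for $\mathrm{PSL}_2(\R)$ \cite{BB}. In Section~\ref{group_sec} we prove that
\emph{for free groups and simple Lie groups the pointwise ergodic theorem holds in $L_1$
whenever the action has a spectral gap}. For simple Lie groups with Kazhdan's property (T)
this covers all ergodic actions, and the result passes to their lattices.

\section{Preliminaries}\label{prel}

Let $(D,\mathcal D,\pi)$ be a probability space, $L_p=L_p(\pi)$ and
$\scalar{f}{g}=\int fg\,d\pi$. A transition kernel $P$ with stationary distribution $\pi$
acts by $Pf(x)=\int f(y)\,P(x,dy)$. This operator is positive, fixes the constants,
preserves integrals and contracts every $L_p$. Its adjoint $P^*$ has the same properties.
The chain is reversible if $P=P^*$. We regard $S$ as the projection onto the constants,
so that $\norm{P^k-S}{L_2\to L_2}\leq\beta^k$ for $k\geq0$.

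\subsection{The error from a point}
The following expansion is the one used in \cite[Proposition~7]{Ru09}.

\begin{lemma}\label{expansion}
Let $\beta<1$, $f\in L_2$, $g=f-S(f)$ and
\[
h_j=g^2+2g\sum_{i=1}^jP^ig,\qquad \bar h=g^2+2\abs g\sum_{i=1}^\infty\abs{P^ig}.
\]
Then $\abs{h_j}\leq\bar h$ and $\Vert\bar h\Vert_1\leq\frac{1+\beta}{1-\beta}\norm f2^2$.
For almost every $x$ and all $n,n_0$,
\begin{equation}\label{err_present}
e_x(S_{n,n_0},f)^2=\frac1{n^2}\sum_{i=1}^nP^{n_0+i}h_{n-i}(x).
\end{equation}
\end{lemma}

\begin{proof}
The norm estimate follows from the Cauchy--Schwarz inequality and
$\norm{P^ig}2\leq\beta^i\norm f2$. For almost every $x$ all the numbers $P^k(g^2)(x)$ are
finite. For such $x$, expand the square and use
$\expect_x\,g(X_k)g(X_{k+i})=P^k(gP^ig)(x)$.
\end{proof}

Integration of \eqref{err_present} gives
\begin{equation}\label{stat}
e_\pi(S_n,f)^2=\frac1{n^2}\sum_{i=1}^nS(h_{n-i})\leq\frac{1+\beta}{n(1-\beta)}\norm f2^2 .
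\end{equation}

\subsection{Maximal functions}
In $L_2$, reversibility alone yields a maximal inequality.

\begin{proposition}[Stein \cite{St}, Rota \cite{Ro}]\label{rota}
If $P$ is reversible and $\varphi\in L_2$, then
$\big\Vert\sup_{k\geq0}|P^k\varphi|\big\Vert_2^2\leq8\norm\varphi2^2$.
\end{proposition}

The constant comes from Rota's argument. For the stationary chain, $P^{2k}\varphi(X_0)$ is
the conditional expectation, given $X_0$, of the reversed martingale
$\expect(\varphi(X_0)\mid X_k,X_{k+1},\dots)$. So Doob's inequality gives the constant $4$
for the even powers, and likewise for the odd ones.

We also use the usual density principle. Let $(T_r)$ be positive linear operators on
$L_1$. We say that $\sup_rT_r$ has \emph{weak type $(1,1)$} if
$\pi(\sup_r\abs{T_rh}>\lambda)\leq C\norm h1/\lambda$ for all $h\in L_1$ and $\lambda>0$.
If in addition $T_rh\to S(h)$ almost everywhere for bounded $h$, then this holds for all
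$h\in L_1$. Indeed, for bounded $h'$ we have almost everywhere
\[
\limsup_r\abs{T_rh-S(h)}\leq\sup_rT_r\abs{h-h'}+\norm{h-h'}1,
\]
and the right-hand side tends to zero in measure as $h'\to h$ in $L_1$.

\section{Error bounds}\label{err_sec}

We first reduce the weak type inequality to an estimate for sets, which belongs to the
$L_2$-theory. Then we derive that estimate from the gap, and finally we apply the result
to \eqref{err_present}.

\subsection{A covering argument}
This subsection does not assume $\beta<1$. For use in Section~\ref{group_sec} we allow a
$\sigma$-algebra $\mathcal G\subset\mathcal D$, with conditional expectation $E$. For MCMC
one takes $\mathcal G=\mathcal D$, and then $E$ is the identity.

Call $\theta\geq1$ \emph{admissible} if
\begin{equation}\label{energy}
\sum_{0\leq t<s\leq T}\scalar{P^{s-t}\one_{R_t}}{\one_{A_s}}\leq\theta\sqrt{\pi(R)\pi(A)}
\end{equation}
for all $T$ and all disjoint unions $R=\bigcup_{t=0}^TR_t$ and $A=\bigcup_{t=0}^TA_t$ of
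sets from $\mathcal G$.

\begin{proposition}\label{covering}
Let $\theta$ be admissible and $M\geq1$. Suppose that $0\leq h\in L_1$ and
$P^th\leq M\,EP^th$ for all $t\geq0$. Then, for $\lambda>0$,
\[
\pi\Big(\sup_{t\geq0}EP^th>\lambda\Big)\leq\frac{12M\theta}{\lambda}\norm h1 .
\]
If $\mathcal G=\mathcal D$, the constant $12M\theta$ can be replaced by $2(\theta+1)$.
\end{proposition}

\begin{proof}
Fix $T$. For $0\leq t\leq T$ let $B_t\in\mathcal G$ be the set on which $t$ is the first
index with $EP^th>\lambda$. We go backwards in time, and keep the part of $B_t$ on which
the parts kept so far have left little mass. Put $U_{T+1}=0$ and define for $t=T,\dots,0$
\begin{gather*}
V_t=P^*U_{t+1},\qquad A_t=B_t\cap\set{EV_t\leq\theta},\qquad R_t=B_t\setminus A_t,\\
b_t=\one_{A_t\cap\set{V_t\leq2M\theta}},\qquad U_t=V_t+b_t .
\end{gather*}
Then
\[
V_t=\sum_{s>t}(P^*)^{s-t}b_s,\qquad U_0=\sum_{s=0}^T(P^*)^sb_s .
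\]
The operator $P^*$ does not increase the supremum, and $b_t$ vanishes where
$V_t>2M\theta$. By induction $U_t\leq2M\theta+1\leq3M\theta$.

First we bound the measure of $A=\bigcup A_t$. On $A_t$, Markov's inequality gives
$E\one_{\set{V_t>2M\theta}}\leq1/(2M)$. Since $P^th\leq M\,EP^th$, we get on $A_t$
\[
E(b_t\,P^th)\geq\tfrac12EP^th>\tfrac\lambda2 .
\]
Hence
\begin{equation}\label{kept}
\frac\lambda2\,\pi(A)\leq\sum_t\scalar{P^th}{b_t}=\scalar h{U_0}\leq3M\theta\norm h1 .
\end{equation}

Next consider $R=\bigcup R_t$. We have $R_t\in\mathcal G$, $EV_t>\theta$ on $R_t$, and
$b_s\leq\one_{A_s}$. Therefore
\[
\theta\,\pi(R)\leq\sum_t\scalar{\one_{R_t}}{V_t}
\leq\sum_{t<s}\scalar{P^{s-t}\one_{R_t}}{\one_{A_s}}
\underset{\eqref{energy}}{\leq}\theta\sqrt{\pi(R)\pi(A)} .
\]
Thus $\pi(R)\leq\pi(A)$ and $\pi(\bigcup B_t)\leq2\pi(A)$. Insert \eqref{kept} and let
$T\to\infty$.

If $\mathcal G=\mathcal D$, then $V_t\leq\theta$ on $A_t$. So $b_t=\one_{A_t}$ and
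$U_t\leq\theta+1$, and \eqref{kept} improves to $\lambda\pi(A)\leq(\theta+1)\norm h1$.
\end{proof}

\begin{remark}
Proving a maximal inequality by selecting a subfamily with small overlap is the method of
C\'ordoba and Fefferman \cite{CF}. Here the overlap $U_0$ is a potential of the chain in
space and time. Its boundedness is the maximum principle of potential theory, and the
left-hand side of \eqref{energy} is a mutual energy.
\end{remark}

\subsection{The maximal inequality}

\begin{lemma}\label{admissible}
\begin{enumerate}[(i)]
\item The number $\theta=1+\sum_{j\geq1}\norm{E(P^j-S)E}{L_2\to L_2}$ is admissible
whenever it is finite.
\item If $P$ is reversible, $\beta<1$ and $J=\lceil\log_2\frac1{1-\beta}\rceil$, then
$\theta=8J+14$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P^{s-t}=S+(P^{s-t}-S)$ in \eqref{energy} and put $\mu=\sqrt{\pi(R)\pi(A)}\leq1$.
The terms with $S$ contribute at most $\mu^2\leq\mu$.

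(i) The remaining terms with $s-t=j$ contribute at most
\[
\norm{E(P^j-S)E}{L_2\to L_2}\sum_t\sqrt{\pi(R_t)\pi(A_{t+j})}
\leq\norm{E(P^j-S)E}{L_2\to L_2}\,\mu .
\]

(ii) Let $R_t=A_t=\emptyset$ for $t>T$. Consider intervals of integers $I=[a,b)$ and
$I'=[a',b')$ with $b\leq a'$. Put $R_I=\bigcup_{t\in I}R_t$,
$A_{I'}=\bigcup_{s\in I'}A_s$ and
\[
F=\sum_{t\in I}P^{b-t}\one_{R_t},\qquad F'=\sum_{s\in I'}P^{s-a'}\one_{A_s}.
\]
The sets $R_t$ are disjoint, so
$\scalar F\varphi\leq\scalar{\one_{R_I}}{\sup_k|P^k\varphi|}$ for $\varphi\in L_2$.
Proposition~\ref{rota} gives $\norm F2^2\leq8\pi(R_I)$, and in the same way
$\norm{F'}2^2\leq8\pi(A_{I'})$. Consequently
\begin{align*}
\sum_{t\in I,\,s\in I'}\scalar{(P^{s-t}-S)\one_{R_t}}{\one_{A_s}}
&=\big\langle(P^{a'-b}-S)F,F'\big\rangle\\
&\leq8\beta^{a'-b}\sqrt{\pi(R_I)\pi(A_{I'})}.
\end{align*}

Now cut the time axis into blocks of length $2^J$. If $t<s$ lie in the same block, there
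is exactly one dyadic interval with $t$ in its left half and $s$ in its right half. Its
length is one of $2,4,\dots,2^J$. By the Cauchy--Schwarz inequality, all intervals of one
length together contribute at most $8\mu$. Likewise, all pairs of distinct blocks with
exactly $i\geq0$ blocks between them contribute at most $8\beta^{i2^J}\mu\leq8e^{-i}\mu$.
The total is at most $\big(1+8J+\frac{8}{1-e^{-1}}\big)\mu\leq(8J+14)\mu$.
\end{proof}

\begin{theorem}\label{max_thm}
Let $\beta<1$. For all $h\in L_1$ and $\lambda>0$, inequality \eqref{intro_weak} holds with
\[
\kappa=\frac4{1-\beta},\qquad\text{and for reversible $P$ also with}\qquad
\kappa=16\log_2\frac8{1-\beta}.
\]
Moreover $P^kh\to S(h)$ almost everywhere for every $h\in L_1$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{covering} to $\abs h$ with $\mathcal G=\mathcal D$. By
Lemma~\ref{admissible} we may take $\theta=1/(1-\beta)$, and in the reversible case
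$\theta=8\log_2\frac1{1-\beta}+22$. In both cases $2(\theta+1)\leq\kappa$. For bounded $h$
we have $\sum_k\norm{P^kh-S(h)}2<\infty$, so $P^kh\to S(h)$ almost everywhere. The density
principle extends this to $L_1$.
\end{proof}

\subsection{Main Theorem}
We can now treat square integrable functions. Reversibility is not required.

\begin{theorem}\label{main_thm}
Let $\beta<1$ and $f\in L_2$.
\begin{enumerate}[(i)]
\item For every $\delta\in(0,1)$ there is a set $D_\delta$ with
$\pi(D_\delta)\geq1-\delta$ such that
\[
e_x(S_{n,n_0},f)^2\leq\frac{64}{\delta\,n(1-\beta)}\norm f2^2
\]
for all $x\in D_\delta$, all $n\geq1$ and all $n_0\geq0$.
\item For almost every $x$,
\[
\lim_{n+n_0\to\infty}n\abs{e_x(S_{n,n_0},f)^2-e_\pi(S_n,f)^2}=0 .
\]
In particular, as $n\to\infty$, the quantity $n\,e_x(S_{n,n_0},f)^2$ converges to the
asymptotic variance $\lim_n n\,e_\pi(S_n,f)^2$ uniformly in $n_0$.
\end{enumerate}
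\end{theorem}

\begin{proof}
(i) Let $m=\lceil1/(1-\beta)\rceil$, and for $0\leq h\in L_1$ put
\[
h^\sharp=\sup_{k\geq0}\frac1m\sum_{i=0}^{m-1}P^{k+i}h .
\]
Every window of $m$ consecutive integers lies in some interval $[jm,jm+2m)$. Hence
$h^\sharp\leq\sup_j(P^m)^j\tilde h$, where $\tilde h=\frac1m\sum_{i=0}^{2m-1}P^ih$ has
$L_1$-norm $2\norm h1$. Since $\beta^m\leq e^{-1}$, Theorem~\ref{max_thm} for the kernel
$P^m$ gives
\begin{equation}\label{window}
\pi(h^\sharp>\lambda)\leq\frac{8}{1-e^{-1}}\cdot\frac{\norm h1}{\lambda}.
\end{equation}

If $n\geq m$, the sum in \eqref{err_present} is covered by at most $2n/m$ windows, so
$n\,e_x(S_{n,n_0},f)^2\leq2\bar h^\sharp(x)$. If $n<m$, the Cauchy--Schwarz inequality
gives
\[
n\,e_x(S_{n,n_0},f)^2\leq\sum_{i=1}^nP^{n_0+i}(g^2)(x)\leq m\,(g^2)^\sharp(x).
\]
Both bounds are at most $h^\sharp(x)$ for $h=2\bar h+mg^2$, and
\[
\norm h1\leq\frac{2(1+\beta)+(2-\beta)}{1-\beta}\norm f2^2\leq\frac{5}{1-\beta}\norm f2^2 .
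\]
As $40/(1-e^{-1})<64$, the claim follows from \eqref{window}.

(ii) Put $\Delta_k=\sup_j\abs{P^kh_j-S(h_j)}$. This function is finite almost everywhere,
because $\Delta_k\leq P^k\bar h+S(\bar h)$. For $j\geq l$ we have
\[
\abs{h_j-h_l}\leq r_l:=2\abs g\sum_{i>l}\abs{P^ig}.
\]
The convergence in Theorem~\ref{max_thm}, applied to $h_0,\dots,h_l$ and $r_l$, shows that
$\limsup_k\Delta_k\leq2\norm{r_l}1$ almost everywhere. Letting $l\to\infty$ we obtain
$\Delta_k\to0$ almost everywhere. By \eqref{err_present} and \eqref{stat},
\[
n\abs{e_x(S_{n,n_0},f)^2-e_\pi(S_n,f)^2}\leq\frac1n\sum_{i=1}^n\Delta_{n_0+i}(x),
\]
and these averages of a null sequence tend to zero as $n+n_0\to\infty$.
\end{proof}

For a single pair $(n,n_0)$, Markov's inequality and \eqref{stat} give (i) with the
constant $2$. So passing to all pairs at once costs only an absolute factor.

Let us compare with earlier work. The explicit bounds in \cite{Ru09,Ru12} concern a given
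initial distribution, but need more than two moments, a factor depending on the state
space, or more than a gap. The bounds in \cite{LMN} rest on regeneration, and those in
\cite{Ho} concern the mean absolute error. Cuny and Peligrad \cite{CP} obtain a mean
square martingale approximation from almost every point, without a burn-in. For aperiodic
positive Harris chains the qualitative statement $P^kh\to S(h)$ is classical
\cite[Chapter~14]{MT}. Theorem~\ref{max_thm} needs no irreducibility, and its constant is
the same for all chains with a given $\beta$. It therefore also applies to singular
kernels, such as Metropolis algorithms in infinite dimensions \cite{HSV} and random walks
driven by a countable group, as soon as they have a gap.

\section{Burn-in}\label{burn_sec}

Theorem~\ref{main_thm}(ii) says that a long burn-in restores the stationary error, but it
gives no rate. We shall see that the last bad burn-in cannot be bounded in terms of
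$\beta$. The \emph{number} of bad burn-ins can.

\begin{theorem}\label{count}
Let $\beta<1$, $f\in L_2$, $n\geq1$ and $\eta\in(0,1]$. Then
\[
\sum_{n_0=0}^\infty\pi\set{x:\ e_x(S_{n,n_0},f)^2>(1+\eta)\,e_\pi(S_n,f)^2}
\leq\frac{12}{\eta^2(1-\beta^2)} .
\]
\end{theorem}

\begin{proof}
We may assume $e_\pi(S_n,f)=1$, since all the sets are null if this error vanishes. Put
$h(x)=e_x(S_{n,0},f)^2$. Then $S(h)=1$ and $e_x(S_{n,k},f)^2=P^kh(x)$. Let
$Z_k=\exp(-P^kh/2)$. Jensen's inequality gives $Z_{k+1}\leq PZ_k$ and
$S(Z_k)\geq e^{-1/2}$. Hence
\[
\norm{Z_{k+1}}2^2\leq\norm{PZ_k}2^2\leq\norm{Z_k}2^2-(1-\beta^2)\Var_\pi(Z_k).
\]
All the numbers $\norm{Z_k}2^2$ lie in $[e^{-1},1]$, so
$\sum_k\Var_\pi(Z_k)\leq(1-e^{-1})/(1-\beta^2)$. Where $P^kh>1+\eta$ we have
\[
S(Z_k)-Z_k\geq e^{-1/2}(1-e^{-\eta/2})\geq\eta\,(e^{-1/2}-e^{-1}).
\]
Chebyshev's inequality completes the proof, because
$(1-e^{-1})/(e^{-1/2}-e^{-1})^2<12$.
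\end{proof}

This suggests drawing the burn-in at random.

\begin{corollary}\label{random}
Let $x$ have distribution $\nu$ with $d\nu/d\pi\leq C$. Independently, let $n_0$ be
uniform on $\set{0,\dots,T-1}$, where $T\geq12C/(\delta\eta^2(1-\beta^2))$. Then, for each
$f\in L_2$ and $n\geq1$, with probability at least $1-\delta$,
\[
e_x(S_{n,n_0},f)^2\leq(1+\eta)\,e_\pi(S_n,f)^2 .
\]
\end{corollary}

\subsection{Examples}
A reversible chain can hide mass on states of tiny measure and release it at prescribed
times, with almost no change of its gap. Delayed release is also the mechanism in the
counterexamples of Ornstein \cite{Or} and Tao \cite{Tao}.

Let $P_0=(p_0(x,y))$ be reversible with respect to $\pi_0>0$ on a finite set $D_0$, and
let $\beta_0=\norm{P_0-S}{L_2\to L_2}$. Fix $T\geq1$ and a small $\e>0$. Define a chain
on $D=D_0\times\set{0,\dots,T}$ as follows. With probability $\e$ it moves from $(x,i)$
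to $(x,\min\set{i+1,T})$. Otherwise it moves to $(x,i-1)$ if $i\geq1$, and makes a step
of $P_0$ within level $0$ if $i=0$.

This chain is reversible with respect to $\pi(x,i)=c\,q^i\pi_0(x)$, where $q=\e/(1-\e)$
and $c\to1$ as $\e\to0$. Its transition matrix $(p(a,b))$ is similar to the symmetric
matrix $(\sqrt{p(a,b)p(b,a)})$. As $\e\to0$ the latter tends to the corresponding matrix
of $P_0$, padded with zeros. Thus $\beta\to\beta_0$.

Given $u_0,\dots,u_T\geq0$ on $D_0$, put $h(x,i)=q^{-i}u_i(x)$. Then
$\norm h1=c\sum_i\norm{u_i}{L_1(\pi_0)}$. Counting only the paths which make $k-i$ steps
in level $0$ and then $i$ steps upwards, we find
\begin{equation}\label{delay}
P^kh(x,0)\geq(1-\e)^k\sum_{i=0}^kP_0^{k-i}u_i(x),\qquad 0\leq k\leq T.
\end{equation}

\begin{proposition}\label{sharp}
There are reversible chains on finite sets, with $\beta$ arbitrarily close to one, for
which \eqref{intro_weak} requires $\kappa\geq\frac1{264}\log_2\frac1{1-\beta}$. For every
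$\beta\in[\frac12,1)$ there is a chain for which it requires
$\kappa\geq e^{-1}\lfloor\frac1{1-\beta}\rfloor$.
\end{proposition}

\begin{proof}
Let $D_0=\set{0,1}^m$ with the uniform distribution. For each $1\leq j\leq m$, with
probability $4^{-j}$ a step of $P_0$ resamples the first $j$ coordinates. With the
remaining probability it does nothing. The eigenvalues of $P_0$ other than $1$ are
$1-\sum_{i=j}^m4^{-i}$, so $\beta_0=1-4^{-m}$. Put $t(x)=\sum_jx_j4^{j-1}$, $T=\max t$ and
$u_i=\one_{\set{t=i}}$. Then $\norm h1=c$.

Suppose $x_j=1$. There are $2^{j-1}$ points $y$ with $y_j=0$ which agree with $x$ in all
later coordinates. For each of them $k=t(x)-t(y)$ lies in $[4^j/6,4^j/3]$. The
probability that $k$ steps contain exactly one resampling of $j$ coordinates, and none of
more coordinates, is at least
\[
k4^{-j}\big(1-\tfrac43k4^{-j}\big)\geq\tfrac16\cdot\tfrac59=\tfrac5{54}.
\]
On this event the first $j$ coordinates are uniform, so $p_0^k(x,y)\geq\frac5{54}2^{-j}$.
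Summing over $y$ and $j$ in \eqref{delay} gives
\[
P^{t(x)}h(x,0)\geq(1-\e)^T\,\frac5{108}\sum_jx_j .
\]
For small $\e$ this exceeds $m/44$ on at least half of $D_0\times\set0$, a set of measure
at least $c/2$. Hence $\kappa\geq m/88$, while $\log_2\frac1{1-\beta}\leq3m$.

For the second claim let $m=\lfloor1/(1-\beta)\rfloor$ and $P=\beta Q+(1-\beta)S$, where
$Q$ is the rotation by one step on $\Z/m\Z$. The function $h=m\one_{\set0}$ has norm one,
and $\sup_kP^kh\geq m\beta^{m-1}\geq m/e$ everywhere.
\end{proof}

\begin{remark}
The randomization in Corollary~\ref{random} is necessary, and so is the linear dependence
on $C$. Take $D_0=\set{1,\dots,C}$ with the uniform distribution and $P_0=S$. Given any
set of at most $C/3$ burn-ins, let $u_{n_0+1}=\one_{\set1}$ for these $n_0$, and $u_i=0$
otherwise. Attach to the state a fair sign which is redrawn in every step, and let $f$ be
this sign times $\sqrt h$. Then $e_\pi(S_1,f)^2\leq1/3$. By \eqref{delay}, for small $\e$,
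the squared error of $S_{1,n_0}$ from the state $(1,0)$ exceeds $2/3$ at all the given
burn-ins. As $\e\to0$ this state has measure tending to $1/C$, and $\beta\to0$.
\end{remark}

\section{Averages over groups}\label{group_sec}

In this section a group acts measurably on $(D,\pi)$ and preserves $\pi$. The averages we
study are not powers of one operator. We compare them with $EP^t$ for an auxiliary chain
$P$. This chain need not have a gap, since Lemma~\ref{admissible}(i) only asks for the
decay of $E(P^j-S)E$.

For the action of the group on itself, the weak type inequalities below are known; see
\cite{NT} for free groups and \cite{Str} for semisimple groups. The usual transference to
other actions is not available, because the groups are not amenable. For probability
preserving actions the results we know of require $L_p$ with $p>1$
\cite{NS94,NS97,MNS,GN} or $L\log L$ \cite{Bu}.

\subsection{Free groups}
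Let $\Sigma$ consist of $r\geq2$ free generators and their inverses. Let $\sigma_kf(x)$
be the average of $f(wx)$ over the reduced words $w$ of length $k$.

\begin{theorem}\label{free}
If $\norm{\sigma_1-S}{L_2\to L_2}<1$, then $\sup_k\sigma_k$ has weak type $(1,1)$, and
$\sigma_kf\to S(f)$ almost everywhere for every $f\in L_1$.
\end{theorem}

\begin{proof}
With $q=2r-1$ we have $(q+1)\sigma_1\sigma_k=q\sigma_{k+1}+\sigma_{k-1}$ for $k\geq1$. For
$\lambda$ in a compact subset of $(-1,1)$, the roots of $qz^2-(q+1)\lambda z+1$ stay in a
compact subset of the open unit disc. By the spectral theorem for the self-adjoint
operator $\sigma_1$, the norms $\norm{\sigma_k-S}{L_2\to L_2}$ decay exponentially. This
gives the convergence for bounded $f$.

As in \cite{Bu}, consider the chain on $D\times\Sigma$ which moves from $(x,a)$ to
$(bx,b)$, with $b$ uniform in $\Sigma\setminus\set{a^{-1}}$. It preserves the product of
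$\pi$ and the uniform distribution. Let $E$ average over the second coordinate. If $h$
depends only on $x$, then $EP^kh=\sigma_kh$. If also $h\geq0$, then
$P^kh\leq2r\,EP^kh$. Lemma~\ref{admissible}(i), Proposition~\ref{covering} and the density
principle give the claims.
\end{proof}

\subsection{Semisimple Lie groups}
Let $G$ be a connected semisimple Lie group with finite center and without compact
factors. We use its standard structure theory, see \cite[Chapter~V]{Kn}. Let $K$ be a
maximal compact subgroup and $G=K\exp(\fa^+)K$ a Cartan decomposition, with closed Weyl
chamber $\fa^+\subset\fa$. Write $a_H=\exp H$. For $z=ka_Hk'$ put $\abs z=\abs H$, the
norm given by the Killing form. Then $\abs{z^{-1}}=\abs z$ and
$\abs{zw}\leq\abs z+\abs w$. With $B_r=\set{z:\abs z\leq r}$ define
\begin{align*}
\sigma_Hf(x)&=\int_K\int_Kf(ka_Hk'x)\,dk\,dk',\\
\mathcal A_rf(x)&=\frac1{\vol B_r}\int_{B_r}f(zx)\,dz .
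\end{align*}
We assume that there are $C,c>0$ such that
\begin{equation}\label{decay}
\norm{\sigma_H-S}{L_2\to L_2}\leq Ce^{-c\abs H},\qquad H\in\fa^+ .
\end{equation}
For simple $G$ it is known that \eqref{decay} holds whenever the action has a spectral
gap, that is, whenever there are no almost invariant unit vectors of mean zero in $L_2$;
see \cite{Co} and \cite[Chapter~5]{GN}. If $G$ is simple with property (T), for instance
of real rank at least two, every ergodic action has a spectral gap.

\begin{theorem}\label{lie}
Assume \eqref{decay}. Then $\sup_{r\geq1}\mathcal A_r$ has weak type $(1,1)$, and
$\mathcal A_rf\to S(f)$ almost everywhere as $r\to\infty$, for every $f\in L_1$.
\end{theorem}

We prepare the proof with some notation and two lemmas. The constants in $\lesssim$ and
$\asymp$ depend only on $G$, on the constants in \eqref{decay}, and on fixed compact sets.

Let $2\rho$ be the sum of the positive roots, counted with their multiplicities
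$m_\alpha$ and viewed as a vector in $\fa$. Put $\omega=2\abs\rho$ and $Z=\rho/\abs\rho$.
The vector $Z$ lies in the interior of $\fa^+$. Write $H=\tau Z+y$ with
$y\in Z^\perp\cong\R^d$, where $d=\dim\fa-1$. In Cartan coordinates the Haar measure has
the density $\prod_{\alpha>0}(\sinh\alpha(H))^{m_\alpha}$. It is at most $e^{\omega\tau}$,
and comparable to $e^{\omega\tau}$ where all $\alpha(H)\geq1$. Note that
\begin{equation}\label{parabola}
\abs H\leq r\quad\Longrightarrow\quad r-\tau\geq\frac{\abs y^2}{2r}.
\end{equation}
This gives the upper bound in
\begin{equation}\label{volume}
\vol B_r\asymp r^{d/2}e^{\omega r},\qquad r\geq1 .
\end{equation}
The lower bound comes, for large $r$, from the region $r-2\leq\tau\leq r-1$,
$\abs y\leq\sqrt r$.

Given $0\leq f\in L_1$, put
\[
h(x)=\int_Ge^{-(\omega+1)\abs z}f(zx)\,dz .
\]
Then $\norm h1\lesssim\norm f1$ by \eqref{volume}. Since $G$ is unimodular,
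\begin{equation}\label{harnack}
h(zx)\leq e^{(\omega+1)\abs z}\,h(x),\qquad z\in G .
\end{equation}
In particular $h$ is $K$-invariant, and $\sigma_Hh\asymp\sigma_{H'}h$ as long as
$\abs{H-H'}$ is bounded.

We now define the auxiliary chain. Choose $\delta\in(0,1)$ so that $Z+\delta\xi$ lies in
the interior of $\fa^+$ for all $\xi\in\set{-1,1}^d$, and let
$\ell=\max\set{1,16/(\omega\delta^2)}$. Let $\mathfrak n$ be the sum of the positive root
spaces and $N=\exp\mathfrak n$. Take independent random variables $\xi_i$ and $u_i$,
where $\xi_i$ is uniform on $\set{-1,1}^d$ and $u_i$ has the normalized Haar distribution
on the image in $N$ of the unit ball of $\mathfrak n$. Put
\[
Y_i=\ell(Z+\delta\xi_i),\qquad H_t=Y_1+\dots+Y_t,\qquad X_t=a_{Y_t}u_tX_{t-1}.
\]
Walks of this kind occur in homogeneous dynamics, see for instance \cite{SW}. The point of
our choice is that $H_t$ advances deterministically in the direction $Z$ and diffuses
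only across it, as the Haar measure of a ball does.

Let $P$ be the kernel of $(X_t)$; it preserves $\pi$. Let $\mathcal G$ consist of the
$K$-invariant sets, so that $E\varphi(x)=\int_K\varphi(kx)\,dk$. Finally put
$s_t=\expect\,\sigma_{H_t}h$, where the expectation is over $H_t$.

\begin{lemma}\label{walk}
For $t\geq1$ we have
\[
P^th\lesssim s_t\lesssim EP^th\qquad\text{and}\qquad
\norm{E(P^t-S)E}{L_2\to L_2}\lesssim e^{-c\ell t}.
\]
\end{lemma}

\begin{proof}
We have $X_t=a_{H_t}v_tX_0$ with
\[
v_t=(a_{H_{t-1}}^{-1}u_t\,a_{H_{t-1}})\cdots(a_{H_1}^{-1}u_2\,a_{H_1})\,u_1\in N .
\]
The norm of $\mathrm{Ad}(a_{H_i}^{-1})$ on $\mathfrak n$ decays exponentially in $i$. So
the distances of the factors from the identity, in a left invariant Riemannian metric on
$N$, have a bounded sum. Hence all $v_t$ lie in one compact set $\Omega\subset N$. Since
$u_1$ is independent of the other variables, the law of $v_t$ given $H_t$ has a density
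$\lesssim\one_\Omega$ with respect to the Haar measure of $N$.

The operator $EP^tE$ is an average of operators $\sigma_H$ with
\[
\abs H=\abs{a_{H_t}v_t}\geq\ell t-\max_{v\in\Omega}\abs v .
\]
Thus \eqref{decay} gives the norm estimate.

Let $Q$ be the minimal parabolic subgroup opposite to $N$. If $q$ ranges over a compact
subset of $Q$ and $H$ over $\fa^+$, then $a_Hqa_H^{-1}$ stays in a compact set. So
\eqref{harnack} yields
\begin{equation}\label{stable}
h(a_Hqx)\asymp h(a_Hx).
\end{equation}
By the Iwasawa decomposition, every compact subset of $G$ lies in $Q_0K$ for some compact
$Q_0\subset Q$. Hence, for $z$ in a compact subset of $G$,
\begin{equation}\label{kaverage}
\int_Kh(a_Hzkx)\,dk\asymp\int_Kh(a_Hkx)\,dk=\sigma_Hh(x).
\end{equation}
Taking $H=H_t$ and $z=v_t$ we get $EP^th\asymp s_t$.

Finally let $Q_1$ be a compact neighborhood of the identity in $Q$, and choose $R$ with
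$Q_1\Omega\subset B_R$. Multiplication maps $Q\times N$ diffeomorphically onto an open
subset of $G$. Therefore
\begin{align*}
\int_\Omega h(a_Hvx)\,dv
&\underset{\eqref{stable}}{\lesssim}\int_{Q_1}\int_\Omega h(a_Hqvx)\,dv\,dq
\lesssim\int_{B_R}h(a_Hzx)\,dz\\
&=\int_{B_R}\int_Kh(a_Hzkx)\,dk\,dz
\underset{\eqref{kaverage}}{\lesssim}\sigma_Hh(x).
\end{align*}
Together with the bound on the conditional density of $v_t$, this gives
$P^th\lesssim s_t$.
\end{proof}

\begin{lemma}\label{domination}
There is a function $F\geq0$ with $\norm F1\lesssim\norm f1$ such that
\[
\sup_{r\geq1}\mathcal A_rf\lesssim\sup_{t\geq1}s_t+F .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil r\rceil+1$. For $z\in B_1$ we have $zB_n\supset B_r$, and hence
$\int_{B_r}f(wx)\,dw\lesssim\int_{B_n}h(wx)\,dw$. By \eqref{volume},
\begin{equation}\label{polar}
\mathcal A_rf\lesssim\int_{H\in\fa^+,\ \abs H\leq n}
n^{-d/2}e^{-\omega(n-\tau)}\,\sigma_Hh\;dH .
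\end{equation}
Let $F_n$ be the part of this integral where $\tau<n/2$ or $\abs y>\delta n/2$. There
$n-\tau\geq\delta^2n/8$ by \eqref{parabola}, so
\[
\norm{F_n}1\lesssim n^{d+1}e^{-\omega\delta^2n/8}\norm h1 .
\]
We take $F=\sum_nF_n$.

Now let $H=\tau Z+y$ belong to the remaining part, and put $t=\lceil\tau/\ell\rceil$. Then
$n/(2\ell)\leq t\leq n$ and $\abs{y_i}/(\ell\delta)\leq t$ for each coordinate of $y$.
Choose integers $j_i\equiv t\pmod2$ with $\abs{j_i}\leq t$ and
$\abs{j_i-y_i/(\ell\delta)}\leq1$. The point $H'=\ell(tZ+\delta j)$ is at bounded distance
from $H$. By the choice of $\ell$ and \eqref{parabola},
\[
\frac{\abs j^2}t\leq\frac{4\abs y^2}{\ell\delta^2n}+2d\leq\frac\omega2(n-\tau)+2d .
\]
The standard lower bound $2^{-t}\binom t{(t+j_i)/2}\geq(2t)^{-1/2}e^{-j_i^2/t}$ gives
\[
\mathbf P(H_t=H')\geq(2t)^{-d/2}e^{-\abs j^2/t}\gtrsim n^{-d/2}e^{-\omega(n-\tau)/2}.
\]
Since $\tau\leq\ell t$, the integrand in \eqref{polar} is therefore
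\[
\lesssim e^{-\omega(n-\ell t)/2}\,\mathbf P(H_t=H')\,\sigma_{H'}h .
\]
The set of all $H$ which lead to a given pair $(t,j)$ has bounded volume, and
$\ell t<n+\ell$. So the remaining part of the integral is
\[
\lesssim\sum_{t\geq1:\ \ell t<n+\ell}e^{-\omega(n-\ell t)/2}s_t\lesssim\sup_{t\geq1}s_t .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lie}]
Let $0\leq f\in L_1$. By Lemmas~\ref{walk} and~\ref{admissible}(i) there is an admissible
$\theta$. Moreover $P^th\leq M\,EP^th$ for all $t\geq0$, with $M$ independent of $f$; for
$t=0$ this holds because $h=Eh$. Proposition~\ref{covering} and $s_t\lesssim EP^th$ give
\[
\pi\Big(\sup_{t\geq1}s_t>\lambda\Big)\lesssim\frac{\norm f1}\lambda .
\]
Lemma~\ref{domination} and Markov's inequality for $F$ yield the weak type inequality.

The action is ergodic by \eqref{decay}. In every ergodic action of $G$ one has
$\mathcal A_rf\to S(f)$ almost everywhere for $f\in L_p$ with $p>1$ \cite{NS97,MNS}. The
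density principle extends this to $L_1$.
\end{proof}

The passage to lattices follows the induction method of \cite{GN}.

\begin{corollary}\label{lattice}
Let $G$ be simple with property (T), and let a lattice $\Gamma\subset G$ act ergodically
on $(D,\pi)$. Then for every $f\in L_1$ and almost every $x$,
\[
\lim_{r\to\infty}\frac1{\abs{\Gamma\cap B_r}}\sum_{\gamma\in\Gamma\cap B_r}f(\gamma x)=S(f),
\]
and the supremum of these averages over $r\geq1$ has weak type $(1,1)$.
\end{corollary}

\begin{proof}
We use two known facts, see \cite[Chapter~1]{GN}: the ratio
$\abs{\Gamma\cap B_r}/\vol B_r$ has a positive limit, and the asserted convergence holds
for $f\in L_p$ with $p>1$. By the density principle it remains to prove the weak type
inequality.

Let $\tilde D$ be the quotient of $G\times D$ by the relation $[z\gamma,x]=[z,\gamma x]$.
The group $G$ acts on $\tilde D$ from the left and preserves the natural probability
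measure. This action is ergodic, so Theorem~\ref{lie} applies to it. Choose a neighborhood
$W\subset B_1$ of the identity for which the sets $W\gamma$, $\gamma\in\Gamma$, are
disjoint. Then $W\times D$ embeds in $\tilde D$, and the measures agree up to a constant
factor. For $f\geq0$ let $\tilde f([w,x])=f(x)$ if $w\in W$, and $\tilde f=0$ elsewhere.

Fix $w\in W$. The sets $W\gamma w^{-1}$ with $\gamma\in\Gamma\cap B_r$ are disjoint
subsets of $B_{r+2}$. Hence
\[
\int_{B_{r+2}}\tilde f(z[w,x])\,dz\geq\vol W\sum_{\gamma\in\Gamma\cap B_r}f(\gamma x).
\]
By \eqref{volume} and the first fact, $\vol B_{r+2}$ is at most a constant multiple of
$\abs{\Gamma\cap B_r}$ for $r\geq1$. So the supremum of the lattice averages of $f$ at $x$
is at most a constant multiple of $\sup_{r\geq1}\mathcal A_r\tilde f([w,x])$, for every
$w\in W$. The weak type inequality on $\tilde D$ now gives the one on $D$.
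\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} L.~Bowen and P.~Burton, Failure of the $L^1$ pointwise ergodic theorem for
$\mathrm{PSL}_2(\R)$, \emph{Geom. Dedicata} \textbf{207} (2020).

\bibitem{Bu} A.~I. Bufetov, Convergence of spherical averages for actions of free groups,
\emph{Ann. of Math.} \textbf{155} (2002), 929--944.

\bibitem{CF} A.~C\'ordoba and R.~Fefferman, A geometric proof of the strong maximal
theorem, \emph{Ann. of Math.} \textbf{102} (1975), 95--100.

\bibitem{Co} M.~Cowling, Sur les coefficients des repr\'esentations unitaires des groupes
de Lie simples, Lecture Notes in Math. 739, Springer, 1979, 132--178.

\bibitem{CP} C.~Cuny and M.~Peligrad, Central limit theorem started at a point for
stationary processes and additive functionals of reversible Markov chains,
\emph{J. Theoret. Probab.} \textbf{25} (2012), 171--188.

\bibitem{GN} A.~Gorodnik and A.~Nevo, \emph{The ergodic theory of lattice subgroups},
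Ann. of Math. Studies 172, Princeton University Press, 2010.

\bibitem{HSV} M.~Hairer, A.~M. Stuart and S.~J. Vollmer, Spectral gaps for a
Metropolis--Hastings algorithm in infinite dimensions, \emph{Ann. Appl. Probab.}
\textbf{24} (2014), 2455--2490.

\bibitem{Ho} J.~Hofstadler, Optimal convergence rates of MCMC integration for functions
with unbounded second moment, arXiv:2403.16920.

\bibitem{Kn} A.~W. Knapp, \emph{Representation theory of semisimple groups},
Princeton University Press, 1986.

\bibitem{LMN} K.~{\L}atuszy\'nski, B.~Miasojedow and W.~Niemiro, Nonasymptotic bounds on
the estimation error of MCMC algorithms, \emph{Bernoulli} \textbf{19} (2013), 2033--2066.

\bibitem{MNS} G.~A. Margulis, A.~Nevo and E.~M. Stein, Analogs of Wiener's ergodic
theorems for semisimple Lie groups II, \emph{Duke Math. J.} \textbf{103} (2000), 233--259.

\bibitem{MT} S.~Meyn and R.~Tweedie, \emph{Markov chains and stochastic stability},
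2nd ed., Cambridge University Press, 2009.

\bibitem{NT} A.~Naor and T.~Tao, Random martingales and localization of maximal
inequalities, \emph{J. Funct. Anal.} \textbf{259} (2010), 731--779.

\bibitem{Ne} A.~Nevo, Pointwise ergodic theorems for actions of groups, in:
\emph{Handbook of dynamical systems}, vol.~1B, Elsevier, 2006, 871--982.

\bibitem{NS94} A.~Nevo and E.~M. Stein, A generalization of Birkhoff's pointwise ergodic
theorem, \emph{Acta Math.} \textbf{173} (1994), 135--154.

\bibitem{NS97} A.~Nevo and E.~M. Stein, Analogs of Wiener's ergodic theorems for
semisimple groups~I, \emph{Ann. of Math.} \textbf{145} (1997), 565--595.

\bibitem{NR} E.~Novak and D.~Rudolf, Computation of expectations by Markov chain Monte
Carlo methods, arXiv:1311.1899.

\bibitem{Or} D.~Ornstein, On the pointwise behavior of iterates of a self-adjoint
operator, \emph{J. Math. Mech.} \textbf{18} (1968), 473--477.

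\bibitem{Ro} G.-C. Rota, An ``Alternierende Verfahren'' for general positive operators,
\emph{Bull. Amer. Math. Soc.} \textbf{68} (1962), 95--102.

\bibitem{Ru09} D.~Rudolf, Error bounds for computing the expectation by Markov chain
Monte Carlo, arXiv:0906.2359.

\bibitem{Ru12} D.~Rudolf, Explicit error bounds for Markov chain Monte Carlo,
\emph{Dissertationes Math.} \textbf{485} (2012).

\bibitem{SW} D.~Simmons and B.~Weiss, Random walks on homogeneous spaces and Diophantine
approximation on fractals, \emph{Invent. Math.} \textbf{216} (2019), 337--394.

\bibitem{St} E.~M. Stein, On the maximal ergodic theorem,
\emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{47} (1961), 1894--1897.

\bibitem{Str} J.-O. Str\"omberg, Weak type $L^1$ estimates for maximal functions on
non-compact symmetric spaces, \emph{Ann. of Math.} \textbf{114} (1981), 115--126.

\bibitem{Tao} T.~Tao, Failure of the $L^1$ pointwise and maximal ergodic theorems for the
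free group, \emph{Forum Math. Sigma} \textbf{3} (2015), e27.

\end{thebibliography}

\end{document}
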